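\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{prob}{Problem}[section]
\newcommand{\Ws}{W_{\mathrm s}}
\newcommand{\Wg}{W_{\mathrm g}}
\newcommand{\cS}{\mathcal S}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Multi-Agent Formations with Only Shape Constraints:\\ the Optimal Scale Function near a Rigid Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Yu and Wu asked for the time-varying scale that minimizes the accumulated shape error of a formation of free size, and proposed a suboptimal one for minimally rigid planar formations. This paper solves the optimization problem for single-integrator agents, for every infinitesimally rigid shape spanning $\RR^d$, $d\ge2$, and all initial states sufficiently close to the shape. The optimal scale is a real-analytic feedback and gives exponential convergence. Off an algebraic hypersurface it costs strictly less than every constant scale, whereas the earlier scale function, run at the same gain, only ties with the best constant. The problem with a free gain and an energy budget is solved in the same region, and the quadratic parts of both optimal values are found in closed form. In the limit of small initial errors, optimal scaling of $n$ agents divides the best constant-scale cost by less than $n^{3/2}$, and minimally rigid shapes attain this order. For three agents the smallest limiting cost ratio is exactly $20\sqrt6-48\approx0.9898$. Near the shape, a distributed law with precomputed coefficients comes within any prescribed factor $1+\varepsilon$ of the cost of the optimal scale.
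\end{abstract}

\section{Introduction}

Teams of mobile sensors often have to take up a shape whose size is of little importance, and they may start measuring before they get there. The quality of the transient then matters as well as the limit. Convergence itself has been studied extensively. The gradient law stabilizes infinitesimally rigid formations locally \cite{Krick}. Complex Laplacians stabilize planar shapes of free size \cite{Lin}, the size can be commanded in a distributed way \cite{Coogan,Marina}, and almost global laws are available in several settings \cite{Mirzaee,Zhao}.

Much less is known about optimal transients. For a fixed size, the gradient law is inverse optimal \cite{Dorfler}. Other designs use linear quadratic methods \cite{HuangLQR,Xu}, state-dependent Riccati equations \cite{Babazadeh}, or a terminal penalty on the shape \cite{Nakashima}. The closest work is that of Huang, Yu and Wu \cite{HYW}, see also \cite{HYWang}. They treated the scale as a design variable, introduced the cost used here, and found the best constant scale. They left the time-varying optimization problem unsolved and proposed the scale that minimizes the instantaneous error. Their main theorems state that this scale outperforms all constants for three agents, and that a centralized law built on it converges locally and exponentially on minimally rigid planar graphs \cite[Theorems 5.1--5.3]{HYW}. To our knowledge, neither the optimal scale nor the size of the possible improvement has been determined since.

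This paper determines both, for initial states near an infinitesimally rigid shape in any dimension $d\ge2$. A comparison of costs is meaningful only if the gain or the control energy is fixed. We show that at equal gain the scale of \cite{HYW} costs exactly as much as the best constant. We then construct the optimal scale and prove that it gives exponential convergence and is strictly better for almost every such initial state (Theorem \ref{thm:main}). Only the initial state is restricted: the competing trajectories may go anywhere. For small initial errors, the improvement is bounded in terms of one angle attached to the shape (Theorem \ref{thm:size}). The bound is exact for the extremal triangles and has the right order in the number of agents. We also treat the two tasks named at the end of \cite{HYW}: minimal rigidity is not needed, and a distributed law is nearly optimal (Theorem \ref{thm:dist}).

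The tools are classical. Solving a Hamilton--Jacobi equation through a stable manifold goes back to Lukes \cite{Lukes} and, for the eikonal equation of the Agmon distance, to Helffer and Sj\"ostrand \cite{HS}. Here the target is a noncompact manifold of equilibria, and all costs vanish as the formation shrinks, so both the construction and the proof of optimality need additional arguments. The distributed law uses dynamic average consensus \cite{Spanos}.

Section 2 fixes the notation and Section 3 states the problems. Section 4 treats constant scales. Section 5 contains the optimal laws, the size of the improvement and the distributed law. Section 6 gives extremal examples, and Section 7 concludes.

\section{Preliminary}

Let $G$ be an undirected graph on the agents $1,\dots,n$, with positions $z=(z_1,\dots,z_n)\in(\RR^d)^n$, $d\ge2$. Norms are Euclidean. The vector $r(z)$ has the entry $r_{ij}=\frac12|z_i-z_j|^2$ for each edge $ij$, and $R(z)=Dr(z)$ is the rigidity matrix. For edge weights $\omega$ we have $R(z)^T\omega=L_\omega z$, where $(L_\omega z)_i=\sum_{j\sim i}\omega_{ij}(z_i-z_j)$. Also $R(z)z=2r(z)$. The desired shape is given by a configuration $p$, and the following is assumed throughout.

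\begin{assum}\label{as}
The points $p_i$ are distinct and affinely span $\RR^d$. The framework $(G,p)$ is infinitesimally rigid, that is, $\ker R(p)$ consists of the infinitesimal rigid motions.
\end{assum}

Let $Z=\{z:\sum_iz_i=0\}$, and normalize $p\in Z$, $|p|=1$. Functions on $Z$ and subsets of $Z$ are extended to all configurations by translation invariance. The shape vector and the target set are
\[
S=2r(p),\qquad \cS=\{\tau Qp:\ \tau>0,\ Q\in O(d)\},
\]
where $Q$ acts on each agent. (Our $S$ is $\bar S$ in \cite{HYW}.) Let $P$ be the orthogonal projection onto $S^\perp$, and put
\[
V(z)=\tfrac12|Pr(z)|^2,\qquad s_c(z)=\frac{S\cdot r(z)}{|S|^2},\qquad b(z)=R(z)^TS=L_Sz .
\]
Since $G$ is connected, $L_S$ is positive definite on $Z$. For $z\in Z\setminus\{0\}$, let $\Pi=\Pi(z)$ be the orthogonal projection onto $b(z)^\perp$.

The tangent space $T\subset Z$ of $\cS$ at $p$ is spanned by $p$ and the vectors $\Omega p$ with $\Omega$ skew. Its orthogonal complement $N$ in $Z$ has dimension $k=dn-\binom{d+1}2-1\ge2$. The stabilizer of $p$ in $O(d)$ is trivial. By the tubular neighborhood theorem, for small $\delta$ the formula
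\[
z=\tau Q(p+y),\qquad \tau>0,\quad Q\in O(d),\quad y\in N,\quad \theta:=|y|<\delta,
\]
gives analytic coordinates on an open cone $U_\delta\supset\cS$. Thus $\tau$ is the size and $\theta$ the relative shape error.

The Hessian of $V$ at $p$ is
\[
A=R(p)^TPR(p).
\]
We have $Av=0$ exactly when $R(p)v$ is a multiple of $S=R(p)p$. So the kernel of $A$ in $Z$ is $T$, and $A$ is positive definite on $N$. Operators on $N$ are extended by zero on $T$, and inverses and determinants are taken on $N$.

The vector $b(p)$ is orthogonal to every $\Omega p$, and $p\cdot b(p)=|S|^2>0$. Hence
\[
b(p)/|b(p)|=p\cos\varphi+\nu,\qquad \nu\in N,\quad|\nu|=\sin\varphi,\quad 0\le\varphi<\pi/2 .
\]
Define the positive definite operator $B$ on $N$ by
\begin{equation}\label{eq:B}
B=\big(A(I-\nu\nu^T)A\big)^{1/2},\qquad\text{so that}\qquad |Bv|=|\Pi(p)Av|\quad(v\in Z).
\end{equation}

Unless stated otherwise, $c,C$ denote positive constants depending only on $(G,p)$, and $f\asymp g$ means $cg\le f\le Cg$. Since $\nabla V(p+y)=Ay+O(|y|^2)$, homogeneity and \eqref{eq:B} give, on $U_\delta$ with $\delta$ small,
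\begin{equation}\label{eq:est}
\begin{gathered}
V\asymp\tau^4\theta^2,\qquad |\nabla V|\asymp|\Pi\nabla V|\asymp\tau^3\theta,\qquad |b|\asymp\tau,\\
|\nabla\tau|\le C,\qquad|\nabla(\theta^2)|\le C\theta/\tau .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:conv}
Consider a locally Lipschitz closed loop, and a $C^1$ function $F$ of its state such that, for $z\in U_\delta$,
\[
F\ge c\tau^4\theta^2,\qquad \dot F\le-c\tau^2F,\qquad|\dot z|\le C\tau\sqrt F .
\]
Controller states are allowed if they are bounded whenever $z$ and $F$ are. Let $0<\delta'<\delta$. If $z(0)\in U_\delta$ and $F(0)/\tau(0)^4$ is small enough, then $z$ stays in $U_{\delta'}$ and converges exponentially to a point of $\cS$, and $F\to0$.
\end{lem}

\begin{proof}
Write $\tau_0=\tau(0)$ and $F(0)=\epsilon^2\tau_0^4$. As long as $\theta<\delta'$ and $\tau_0/2<\tau<2\tau_0$, we have $F(t)\le F(0)e^{-c\tau_0^2t/4}$. Hence $\theta\le C\epsilon$ and $|\tau-\tau_0|\le C\int|\dot z|\,dt\le C\epsilon\tau_0$. For small $\epsilon$ the solution therefore never leaves this region, and $\dot z$ and $\theta$ decay exponentially.
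\end{proof}

\section{Cost function and control effort}

Each agent is a single integrator. Following \cite{HYW}, the error of $z$ with respect to the shape at scale $s$ is
\begin{equation}\label{eq:rho}
\rho(z,s)=R(z)^T\big(r(z)-sS\big)=\nabla V(z)+\big(s_c(z)-s\big)b(z),
\end{equation}
and $|\rho|^{-2}$ is the \emph{degree of similarity}. The scale function of \cite{HYW} is defined by $\partial|\rho|^2/\partial s=0$. It is
\begin{equation}\label{eq:tilde}
\tilde s=s_c+\frac{b\cdot\nabla V}{|b|^2},\qquad\text{and}\qquad \rho(z,s)=\Pi\nabla V+(\tilde s-s)b .
\end{equation}
In particular $|\rho(z,s)|\ge|\Pi\nabla V|$, with equality only for $s=\tilde s(z)$.

\begin{defn}
A \emph{process} from $z_0$ consists of a locally absolutely continuous path $z(t)$, $t\ge0$, with $z(0)=z_0$, and a measurable real scale $s(t)$, such that $z(t)$ converges to a point of $\cS$ and
\[
J=\int_0^\infty|\rho(z,s)|^2dt,\qquad E=\int_0^\infty|\dot z|^2dt
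\]
are finite. It has \emph{unit gain} if $\dot z=-\rho(z,s)$, and in that case $J=E$.
\end{defn}

Problem 3.1 of \cite{HYW} asks to minimize $J$ over the scale $s$ and the matrix gain $M$ in
\begin{equation}\label{eq:M}
\dot z=-R^TM^T(r-sS),
\end{equation}
while constant scales are run with $M=I$. Multiplying $M$ by $\kappa>0$ divides $J$ by $\kappa$ and multiplies $E$ by $\kappa$. So the infimum of $J$ is zero unless the effort is normalized. One can either fix the gain or minimize the invariant product $JE$, and we do both.

\begin{prob}
Find the following values and the laws that attain them.
\begin{itemize}
\item Free scale: $\Ws(z_0)=\inf J$ over the unit-gain processes from $z_0$.
\item Free scale and gain: $\Wg(z_0)=\inf\sqrt{JE}$ over all processes from $z_0$.
\end{itemize}
\end{prob}

By rescaling time, the infimum of $J$ under an energy budget $E\le E_0$ is $\Wg(z_0)^2/E_0$.

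\section{Formations under a time-invariant scale}

Part (i) of the next theorem is the constant-scale result of \cite[Theorem 4.1]{HYW} in the present setting. Part (ii) shows that the two obvious time-varying scales gain nothing over it.

\begin{thm}\label{thm:const}
\begin{itemize}
\item[(i)] A unit-gain process from any $z_0$ with a constant scale $s$ has $J=\frac12|r(z_0)-sS|^2\ge V(z_0)$. If $z_0\in U_\delta$ with $\delta$ small, the constant $s=s_c(z_0)$ yields a process with $J=V(z_0)$.
\item[(ii)] If $z_0\in U_\delta$ with $\delta$ small, each of the feedbacks $s=s_c(z)$ and $s=\tilde s(z)$ yields a unit-gain process with $J=V(z_0)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $F=\frac12|r-sS|^2=V+\frac12|S|^2(s_c-s)^2$. Then $\nabla F=\rho$ and $\dot F=-|\rho|^2$. The limit of the process is an equilibrium in $\cS$. There $s_c=s$ by \eqref{eq:rho}, so $F=0$. Hence $J=F(z_0)$.

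On $U_\delta$ we have $|\nabla V|\le C|\Pi\nabla V|\le C|\rho|$, and then $|s_c-s||b|\le C|\rho|$ by \eqref{eq:rho}. Thus $|\rho|^2\asymp\tau^2F$ uniformly in $s$. For $s=s_c(z_0)$ we have $F(z_0)=V(z_0)$, and Lemma \ref{lem:conv} applies.

(ii) Here $\rho=\nabla V$ or $\rho=\Pi\nabla V$. In both cases $\dot V=-|\rho|^2$, and Lemma \ref{lem:conv} applies with $F=V$.
\end{proof}

\begin{rem}
Theorem 5.1 of \cite{HYW} asserts that $\tilde s$ is strictly cheaper than every constant scale for every triangle $z_0\notin\cS$. This needs a correction. Its proof compares the two integrands at the same state, although the trajectories differ. For $M=I$, part (ii) gives equality with the best constant. The gain of \cite[Theorem 5.2]{HYW} is homogeneous of degree four in $z$. With it, the solution from $az_0$ is $az(a^6t)$, so its cost is positive and independent of $a>0$. The best constant scale costs $a^4V(z_0)$, which is smaller for small $a$.
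\end{rem}

\section{Optimal formation control under a time-varying scale}

\subsection{The optimal scale function}

Define
\[
X_{\mathrm s}=2(A^{-1}+B^{-1})^{-1},\qquad X_{\mathrm g}=B,\qquad q(z)=b(z)\cdot\nabla V(z).
\]
The quartic polynomial $q$ is not identically zero. Otherwise $V$ would be constant along the curves $e^{-tL_S}z$, which tend to $0$ in $Z$. Then $V$ would vanish identically, although $A\ne0$.

\begin{thm}\label{thm:main}
Under Assumption \ref{as} there is $\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] The optimal values $\Ws$ and $\Wg$ are real analytic on $U_\delta$. At $z=\tau Q(p+y)$,
\[
\Ws=\tau^4\big(\tfrac12y\cdot X_{\mathrm s}y+O(|y|^3)\big),\qquad
\Wg=\tau^4\big(\tfrac12y\cdot X_{\mathrm g}y+O(|y|^3)\big).
\]
\item[(ii)] For $z_0\in U_\delta$, the positive scale function
\begin{equation}\label{eq:opt}
s^\circ(z)=\tilde s(z)-\frac{b(z)\cdot\nabla\Ws(z)}{2|b(z)|^2}
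\end{equation}
yields an optimal unit-gain process, unique up to changing $s$ on a null set of times. The law $\dot z=-\nabla\Wg(z)$, $s=\tilde s(z)$ yields a process with $J=E=\Wg(z_0)$. Both processes converge exponentially to a point of $\cS$.
\item[(iii)] On $U_\delta$ we have $\Wg\le\Ws\le V$, and both inequalities are strict wherever $q\neq0$.
\end{itemize}
\end{thm}

The Hamilton--Jacobi equations of the two problems belong to one family, with $\alpha=\frac12$ for unit gain and $\alpha=0$ for free gain. We solve them first.

\begin{lem}\label{lem:HJ}
Let $\alpha\in\{0,\frac12\}$ and $X=(\alpha A^{-1}+(1-\alpha)B^{-1})^{-1}$. On some $U_\delta$ there is an analytic, $O(d)$-invariant function $W$, homogeneous of degree four, such that
\begin{equation}\label{eq:HJ}
|\Pi(\nabla V-\alpha\nabla W)|=(1-\alpha)|\nabla W| .
\end{equation}
Both $W$ and $\nabla W$ vanish on $\cS$, and the Hessian of $W$ at $p$ is $X$. In particular, $W\asymp\tau^4\theta^2$ and $|\nabla W|\asymp\tau^3\theta$.
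\end{lem}

\begin{proof}
On $(Z\setminus\{0\})\times Z$ consider the analytic Hamiltonian
\[
H(z,\lambda)=\tfrac12\big|\Pi(z)(\nabla V(z)-\alpha\lambda)\big|^2-\tfrac12(1-\alpha)^2|\lambda|^2
\]
and the flow $\Phi_t$ of $\dot z=H_\lambda$, $\dot\lambda=-H_z$. The point $(p,0)$ is an equilibrium.

\emph{Step 1: the linearization.} In this step $\Pi=\Pi(p)$. Since $A-\alpha X=(1-\alpha)AB^{-1}X$, equation \eqref{eq:B} gives
\begin{equation}\label{eq:ric}
|\Pi(A-\alpha X)v|=(1-\alpha)|Xv|\qquad(v\in Z).
\end{equation}
So the quadratic part of $H$ vanishes on the graph $\lambda=Xv$, where $v=z-p$. In the canonical coordinates $(v,\lambda-Xv)$ the linearization is therefore block triangular, with diagonal blocks $-K$ and $K^T$, where
\[
K=\alpha\Pi(A-\alpha X)+(1-\alpha)^2X .
\]
Clearly $K=0$ on $T$. We claim that $Xv\cdot Kv>0$ for $v\notin T$. For $\alpha=0$ this holds because $K=X$. For $\alpha=\frac12$, put $x=Xv$ and $w=\Pi(Av-x/2)$. Then $Kv=\frac12(w+x/2)$, and $|w|=|x|/2$ by \eqref{eq:ric}. Therefore
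\[
x\cdot Kv=\tfrac12|w+x/2|^2\ge\tfrac12|\Pi(w+x/2)|^2=\tfrac12|Bv|^2>0 .
\]
Thus $v\cdot Xv$ is a strict Lyapunov function for the map induced by $-K$ on $Z/T$. It follows that the linearization has exactly $k$ eigenvalues with negative real part. Their spectral subspace is $\{(v,Xv):v\in N'\}$, where $N'$ is a complement of $T$ in $Z$.

\emph{Step 2: an invariant graph.} We use the analytic stable manifold theorem, see \cite{CFL}. At an equilibrium of an analytic vector field there is a local analytic invariant manifold tangent to the spectral subspace of the eigenvalues with negative real part; the other eigenvalues may have zero real part. Call this manifold $\mathcal M$. The flow on it has a Hurwitz linearization. So, near $(p,0)$, its trajectories tend to $(p,0)$ and its tangent vectors tend to zero, both exponentially. As $H$ is conserved, $H=0$ on $\mathcal M$.

Let $\gamma=(\tau,Q)$ act by $\gamma(z,\lambda)=(\tau Qz,\tau^3Q\lambda)$. Then
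\begin{equation}\label{eq:sym}
H\circ\gamma=\tau^6H,\qquad\Phi_t\circ\gamma=\gamma\circ\Phi_{\tau^2t}.
\end{equation}
Since $N'$ is a complement of $T$, the coordinate $y(z)$ maps a neighborhood of $(p,0)$ in $\mathcal M$ diffeomorphically onto a ball $|y|<\delta$. The images of this neighborhood under all $\gamma$ therefore form the graph $\Lambda$ of an analytic map $\lambda:U_\delta\to Z$, and
\[
\lambda(\tau Qz)=\tau^3Q\lambda(z),\qquad H(z,\lambda(z))=0,\qquad\lambda|_{\cS}=0 .
\]
Moreover $D\lambda(p)=X$, because this holds on $N'$ and on $T$.

\emph{Step 3: $\lambda$ is a gradient.} At a point $m$ of that neighborhood, the tangent space of $\Lambda$ is spanned by three kinds of vectors: those tangent to $\mathcal M$, the rotation generators $(\Omega z,\Omega\lambda)$, and the dilation generator $Y=(z,3\lambda)$. Apply $D\Phi_t$ and let $t\to\infty$. Vectors of the first kind tend to $0$. By \eqref{eq:sym}, those of the second kind tend to $(\Omega p,0)$, and
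\[
D\Phi_t\,Y(m)=Y(\Phi_tm)+2t\,\tfrac{d}{dt}\Phi_tm\longrightarrow(p,0).
\]
The symplectic form is preserved by the flow and vanishes on $T\times\{0\}$, so it vanishes on $T_m\Lambda$. This means that $D\lambda$ is symmetric there, and by equivariance on all of $U_\delta$. Put $W=\frac14z\cdot\lambda(z)$. Euler's identity gives $\nabla W=\frac14(\lambda+D\lambda\,z)=\lambda$, and $H=0$ is \eqref{eq:HJ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W$ be given by Lemma \ref{lem:HJ}. We show that near $\cS$ it equals $\Wg$ for $\alpha=0$ and $\Ws$ for $\alpha=\frac12$.

\emph{Step 1: the feedbacks attain $W$.} For $\alpha=0$, equations \eqref{eq:HJ} and \eqref{eq:tilde} give
\begin{equation}\label{eq:v0}
|\nabla W|=|\Pi\nabla V|\le|\rho(z,s)|\qquad\text{for all }s .
\end{equation}
Along $\dot z=-\nabla W$, $s=\tilde s$ we thus have $-\dot W=|\dot z|^2=|\rho|^2$.

For $\alpha=\frac12$, define $s^\circ$ by \eqref{eq:opt} with $W$ in place of $\Ws$. Then $s^\circ=\tau^2(\frac12+O(\theta))>0$, and
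\[
\rho-\tfrac12\nabla W=\Pi(\nabla V-\tfrac12\nabla W)+(s^\circ-s)b .
\]
Taking squared norms and using \eqref{eq:HJ}, we obtain
\begin{equation}\label{eq:v1}
|\rho|^2-\nabla W\cdot\rho=|b|^2(s-s^\circ)^2\qquad\text{for all }s .
\end{equation}
Along $\dot z=-\rho(z,s^\circ)$ we again have $-\dot W=|\dot z|^2=|\rho|^2$.

In both cases $|\Pi\nabla V|\le|\dot z|\le|\nabla W|$. So Lemma \ref{lem:conv} applies with $F=W$. For small $\theta(z_0)$ it gives exponential convergence and $J=E=W(z_0)$.

\emph{Step 2: no process does better.} A competitor may leave the domain of $W$, or shrink the formation until errors are cheap. To cover such processes we build a global lower bound. Fix $\delta_1<1$ such that all the estimates above hold on $U_{2\delta_1}$, with $W\le C_1\tau^4\theta^2$. For $\eta>0$ put
\[
\psi=\eta\tau^4(\delta_1^2-\theta^2),\qquad \delta_2=\delta_1\sqrt{\eta/(C_1+\eta)} .
\]
Then $W<\psi$ on $U_{\delta_2}$. Since $\delta_2$ has order $\sqrt\eta$, by \eqref{eq:est} we can fix $\eta$ so small that
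\begin{equation}\label{eq:psi}
|\nabla\psi|\le C\eta\delta_1\tau^3\le c\delta_2\tau^3\le|\Pi\nabla V|\qquad\text{for }\delta_2\le\theta\le\delta_1 .
\end{equation}
Let $\widehat W=\min\{W,\psi\}$ on $U_{\delta_1}$ and $\widehat W=0$ elsewhere. This function is nonnegative and vanishes on $\cS$. It is locally Lipschitz away from the origin, and also at the origin because it is homogeneous of degree four.

Take any process. The function $\widehat W(z(t))$ is locally absolutely continuous. Consider a time at which it and $z$ are differentiable. If $\widehat W=0$, its derivative is zero. Otherwise $W-\widehat W$ or $\psi-\widehat W$ attains its minimum $0$. The derivative of $\widehat W$ is then that of $W$ or of $\psi$, and in the latter case $\theta\ge\delta_2$.

For $\alpha=0$, \eqref{eq:v0} and \eqref{eq:psi} give $-\frac d{dt}\widehat W\le|\rho||\dot z|$ almost everywhere. Hence
\[
\widehat W(z_0)\le\int_0^\infty|\rho||\dot z|\,dt\le\sqrt{JE}.
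\]
For $\alpha=\frac12$ and a unit-gain process, \eqref{eq:v1} and \eqref{eq:psi} give
\begin{equation}\label{eq:gap}
J\ge\widehat W(z_0)+\int_{\{t:\,z(t)\in U_{\delta_2}\}}|b|^2(s-s^\circ)^2dt .
\end{equation}
From now on let $\delta_2$ be the smaller of its values for the two $\alpha$. Choose $\delta$ so small that Theorem \ref{thm:const} holds on $U_\delta$, and that the processes of Step 1 from $U_\delta$ converge and stay in $U_{\delta_2/2}$. As $\widehat W=W$ on $U_\delta$, these processes are optimal, and (i) follows. By \eqref{eq:gap}, an optimal unit-gain process has $s=s^\circ(z)$ almost everywhere until it leaves $U_{\delta_2}$. It therefore coincides with the process of Step 1, which never leaves. This proves (ii).

\emph{Step 3: strictness.} The inequalities in (iii) follow from the definitions and Theorem \ref{thm:const}. Suppose $\Ws(z_0)=V(z_0)$. Then both processes of Theorem \ref{thm:const}(ii) are optimal, so they coincide. Their initial velocities give $\nabla V(z_0)=\Pi\nabla V(z_0)$, that is, $q(z_0)=0$.

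Suppose $\Wg(z_0)=\Ws(z_0)$. Along the optimal unit-gain process, \eqref{eq:v0} gives
\[
\Wg(z_0)\le\int_0^\infty|\Pi\nabla V||\rho|\,dt\le\int_0^\infty|\rho|^2dt=\Ws(z_0).
\]
Equality forces $\rho=\Pi\nabla V$ throughout. Then $\dot V=-|\rho|^2$, so $\Ws(z_0)=V(z_0)$, and again $q(z_0)=0$.
\end{proof}

\begin{rem}
The optimal free-gain law has the structure \eqref{eq:M}. Indeed, $\nabla\Wg$ is orthogonal to the infinitesimal rigid motions, so near $\cS$ it equals $R^T\mu$ with $|\mu|\le C\tau^2\theta$. Put $x=r-\tilde sS$. Off $\cS$ one can take $M=x\mu^T/|x|^2$, which is bounded because $|x|^2\ge2V$. So the scale $\tilde s$ of \cite{HYW} is optimal when it is paired with this gain. At unit gain it needs the correction in \eqref{eq:opt}.
\end{rem}

The strict improvement over constant scales is not limited to $U_\delta$.

\begin{cor}
Let $z_0$ be any configuration with $q(z_0)\ne0$. Every unit-gain process from $z_0$ with a constant scale becomes strictly cheaper when the scale is switched to $s^\circ$ at a suitable time. For $n=3$, $d=2$ and non-collinear $z_0$ with $q(z_0)\neq0$, it follows that $\Ws(z_0)<V(z_0)$.
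\end{cor}

\begin{proof}
The function $q(z(t))$ is analytic and not identically zero. So there is a time with $z(t)\in U_\delta$ and $q(z(t))\ne0$. The remaining cost of the constant scale is at least $V(z(t))>\Ws(z(t))$.

For triangles we need that the constant $s=s_c(z_0)>0$ yields a process. This is the known convergence of the gradient law for triangles (cf.\ \cite{Dorfler}), and we recall a proof. Put $\omega=r-sS$. The function $F=\frac12|\omega|^2$ is coercive on $Z$ and decreases. If $F\to0$, Lemma \ref{lem:conv} eventually applies. Otherwise every limit point $z$ has $\omega\ne0$ and $L_\omega z=0$, so it is collinear. There $\omega\cdot r=0$, whence $s\,p\cdot L_\omega p=-|\omega|^2<0$. Either $z\ne0$ and the $3\times3$ matrix $L_\omega$ has rank one, or $z=0$ and $\omega=-sS$. In both cases $\operatorname{tr}L_\omega<0$. The signed area $a\ne0$ satisfies $\dot a=-(\operatorname{tr}L_\omega)a$. So $|a|$ eventually increases, which contradicts $a\to0$.
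\end{proof}

\subsection{The size of the improvement}

Let $\beta_1\le\dots\le\beta_k$ be the eigenvalues of $A^{-1}B$. Let $\Delta$ be the maximum degree of $G$ and $D$ its diameter.

\begin{thm}\label{thm:size}
There are linear coordinates $y_1,\dots,y_k$ on $N$ such that, off $\cS$,
\[
\frac{\Wg}{V}=\frac{\sum_i\beta_iy_i^2}{\sum_iy_i^2}+O(\theta),\qquad
\frac{\Ws}{V}=\frac{\sum_i\frac{2\beta_i}{1+\beta_i}y_i^2}{\sum_iy_i^2}+O(\theta).
\]
Moreover $0<\beta_i\le1$ and
\begin{equation}\label{eq:prod}
\beta_1\beta_2\cdots\beta_k=\cos\varphi\ \ge\ n^{-1/2}\Delta^{-1/4}D^{-3/4}\ >\ n^{-3/2}.
\end{equation}
In particular,
\[
\liminf_{\theta\to0}\frac{\Ws}V=\frac{2\beta_1}{1+\beta_1}\ \ge\ \liminf_{\theta\to0}\frac{\Wg}V=\beta_1\ \ge\ \cos\varphi .
\]
\end{thm}

\begin{proof}
Choose coordinates in which the quadratic forms of $A$ and $B$ are $\sum y_i^2$ and $\sum\beta_iy_i^2$. The expansions then follow from Theorem \ref{thm:main}(i). By \eqref{eq:B} we have $B^2\le A^2$. The square root is operator monotone, so $B\le A$. Also $\det B=\det A\,(1-|\nu|^2)^{1/2}=\det A\cos\varphi$.

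It remains to bound $\cos\varphi=|S|^2/(|p||b(p)|)$. Put $l_{ij}=|p_i-p_j|$ and $f_i=\sum_{j\sim i}l_{ij}^4$. Then $f_i\le|S|^2$ and $\sum_if_i=2|S|^2$. H\"older's inequality gives $|b_i(p)|\le\sum_{j\sim i}l_{ij}^3\le\Delta^{1/4}f_i^{3/4}$, so
\[
|b(p)|^2\le2\Delta^{1/2}|S|^3 .
\]
H\"older's inequality along a shortest path gives $l_{ij}\le D^{3/4}|S|^{1/2}$ for all pairs $i,j$, so
\[
|p|^2=\frac1n\sum_{i<j}l_{ij}^2\le\frac n2D^{3/2}|S| .
\]
Multiplying the two bounds and using $\Delta,D<n$ proves \eqref{eq:prod}.
\end{proof}

\begin{rem}
By \eqref{eq:prod}, the $k$ directions of error share a fixed total saving. There is a saving at quadratic order exactly when $p$ is not an eigenvector of $L_S$. Fewer than $\frac32\log_2n$ of the $\beta_i$ can be at most $\frac12$, and their mean is at least $n^{-3/(2k)}=1-O(n^{-1}\log n)$. In a large formation a varying scale can therefore help greatly in a few directions, but only slightly on average.
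\end{rem}

\subsection{A distributed law}

The scale $s^\circ$ depends on all the agents. To first order, however, it is a weighted sum of squared edge lengths. With $R$ and $b$ evaluated at $p$, put
\[
\ell=\frac S{|S|^2}+\frac1{|b|}PR(A+B)^{-1}A\nu .
\]
Then $\ell\cdot S=1$. Since $A-\frac12X_{\mathrm s}=A(A+B)^{-1}A$, we also have
\[
R^T\ell=\frac b{|S|^2}+\frac{(A-\frac12X_{\mathrm s})b}{|b|^2}=\nabla s^\circ(p).
\]
So $\ell\cdot r-s^\circ$ vanishes at $p$ together with its gradient. By invariance and homogeneity,
\begin{equation}\label{eq:lin}
|\ell\cdot r(z)-s^\circ(z)|\le C\tau^2\theta^2 .
\end{equation}

Choose numbers $a_{ij}$, one for each ordered pair of neighbors, such that
\[
a_{ij}+a_{ji}=n\ell_{ij},\qquad\sum_{j\sim i}a_{ij}S_{ij}=1 .
\]
To see that they exist, write $a_{ij}=\frac n2\ell_{ij}+f_{ij}/S_{ij}$ with $f_{ij}=-f_{ji}$. The second condition prescribes the divergence of the flow $f$. The prescribed values sum to $n-n\,\ell\cdot S=0$, so $f$ can be found on a spanning tree.

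Agent $i$ stores a scalar $w_i$ with $w_i(0)=0$ and runs
\begin{equation}\label{eq:dist}
\begin{gathered}
s_i=w_i+\sum_{j\sim i}a_{ij}r_{ij},\qquad
\dot w_i=-\kappa\sum_{j\sim i}r_{ij}(s_i-s_j),\\
\dot z_i=-\sum_{j\sim i}(r_{ij}-s_iS_{ij})(z_i-z_j).
\end{gathered}
\end{equation}
The coefficients are computed in advance from $(G,p)$. During the motion, an agent needs only the scalars $s_j$ of its neighbors and their relative positions in its own frame.

\begin{thm}\label{thm:dist}
For every $\varepsilon\in(0,1)$ there are $\kappa,\delta>0$ such that, for $z_0\in U_\delta$, the positions under \eqref{eq:dist} converge exponentially to a point of $\cS$. With $J$ evaluated at the mean scale $\bar s=\frac1n\sum_is_i$,
\[
\max\{J,E\}\le(1+\varepsilon)\Ws(z_0).
\]
\end{thm}

\begin{proof}
The sum of the $w_i$ stays zero, so $\bar s=\ell\cdot r$. Put $\xi_i=s_i-\bar s$ and $\rho^\circ=\rho(z,s^\circ(z))$. Write $x=|\rho^\circ|\asymp\tau^3\theta$ and $\zeta=\tau|\xi|$. By \eqref{eq:lin},
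\[
|\dot z+\rho^\circ|+|\rho(z,\bar s)-\rho^\circ|\le C(\theta x+\zeta).
\]
By \eqref{eq:v1}, $\nabla\Ws\cdot\rho^\circ=x^2$, and also $|\nabla\Ws|\le Cx$. Near $\cS$ the consensus weights satisfy $r_{ij}\ge c\tau^2$, and $G$ is connected. Hence, with constants independent of $\kappa$,
\begin{align*}
\max\{|\dot z|^2,|\rho(z,\bar s)|^2\}&\le(1+C\theta)x^2+Cx\zeta+C\zeta^2,\\
\tfrac d{dt}\Ws&\le-(1-C\theta)x^2+Cx\zeta,\\
\tfrac d{dt}|\xi|^2&\le-c\kappa\zeta^2+C\zeta(x+\zeta).
\end{align*}
Let $F=\Ws+\kappa^{-1/2}|\xi|^2$, and use $Cx\zeta\le\frac\varepsilon{20}x^2+C_\varepsilon\zeta^2$. If $\theta$ is small and $\kappa$ is large, both in terms of $\varepsilon$, then
\[
\dot F\le-(1-\tfrac\varepsilon{10})x^2-c\kappa^{1/2}\zeta^2,\qquad
\max\{|\dot z|^2,|\rho(z,\bar s)|^2\}\le-(1+\tfrac\varepsilon3)\dot F .
\]
On $\cS$ all the sums $\sum_ja_{ij}r_{ij}$ equal $\tau^2/2$. So $|\xi|\le C\tau^2\theta$ at time zero, and $F(0)\le(1+\frac\varepsilon3)\Ws(z_0)$ for large $\kappa$. Fix such a $\kappa$. The $w_i$ are bounded when $z$ and $F$ are, and $F$ satisfies the hypotheses of Lemma \ref{lem:conv} with constants depending on $\kappa$. For small $\delta$ the solution therefore stays where the inequalities hold and converges exponentially. Integration gives $\max\{J,E\}\le(1+\frac\varepsilon3)^2\Ws(z_0)\le(1+\varepsilon)\Ws(z_0)$.
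\end{proof}

\section{Examples}

\subsection{Three agents}

For triangles the largest possible saving at small errors can be found exactly.

\begin{thm}
Let $n=3$ and $d=2$. The minimum of $\beta_1$ over all shapes is $2\sqrt6/5$, and it is attained by an isosceles triangle. Consequently the minimum of $\liminf_{\theta\to0}\Ws/V$ is $20\sqrt6-48$.
\end{thm}

\begin{proof}
Write $p_1=2a$ and $p_{2,3}=-a\pm w$. The matrix $\Gamma=\sum_ip_ip_i^T=6aa^T+2ww^T$ has trace one. Direct expansion gives
\[
b_1(p)=6(9|a|^2+|w|^2)a+12(a\cdot w)w=\tfrac32(I+2\Gamma)p_1 .
\]
By symmetry, $b_i(p)=\frac32(I+2\Gamma)p_i$ for each $i$. Let $(1\pm t)/2$ be the eigenvalues of $\Gamma$. Then $p\cdot b=\frac32(2+t^2)$ and $|b|^2=\frac94(4+5t^2)$, so
\[
\beta_1^2\ge\cos^2\varphi=\frac{(2+t^2)^2}{4+5t^2}=\frac{24}{25}+\frac{(5t^2-2)^2}{25(4+5t^2)} .
\]
Now take $a\perp w$ with $6|a|^2=(1+t)/2$, $2|w|^2=(1-t)/2$ and $t^2=2/5$. Reflecting in the axis of this triangle and exchanging agents 2 and 3 is an isometry of $Z$ that preserves $V$, $p$ and $b(p)$. Its fixed space is a plane containing $p$. Both $\nu$ and $A\nu$ lie in this plane and are orthogonal to $p$, so $\nu$ is an eigenvector of $A$. Hence $B=A(I-\nu\nu^T)^{1/2}$ and $\beta_1=\cos\varphi=2\sqrt6/5$. Finally, $2\beta_1/(1+\beta_1)=20\sqrt6-48$.
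\end{proof}

So for three agents and small errors, the best scale saves at most about $1\%$ at unit gain. With a free gain and the energy $E=V(z_0)$ of the best constant scale, the cost ratio is $(\Wg/V)^2$, and the largest limiting saving is exactly $4\%$.

\subsection{The topology and the performance}

For many agents the saving can be large, and the exponent in \eqref{eq:prod} is sharp.

\begin{thm}
For each $d\ge2$ there is $C_d$ such that, for every $n\ge d+1$, some minimally rigid framework of $n$ agents satisfies Assumption \ref{as} and has $\beta_1\le C_dn^{-3/2}$. For this framework,
\[
n^{-3/2}<\liminf_{\theta\to0}\frac{\Wg}V\le\liminf_{\theta\to0}\frac{\Ws}V\le2C_dn^{-3/2}.
\]
\end{thm}

\begin{proof}
In this proof $R=R(p)$, and constants depend only on $d$. Let $v\in(\RR^d)^n$ satisfy $PRv\ne0$, and let $y$ be its orthogonal projection onto $N$. Then $y\cdot Ay=|PRv|^2$. For every real $t$, the vector $Ay$ differs from $R^T(Rv-tS)$ by a multiple of $b(p)$. So \eqref{eq:B} gives
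\begin{equation}\label{eq:test}
\beta_1\le\frac{|y||By|}{y\cdot Ay}\le\frac{|v|\,|R^T(Rv-tS)|}{|PRv|^2}.
\end{equation}
Since $t$ is arbitrary, the last bound holds without centering or normalizing $p$.

As $\beta_1\le1$, we may assume $n\ge8d$. Let $h=\lfloor n/2\rfloor$. The graph is a broom. Its handle consists of the agents $1,\dots,h$, with $i\sim j$ when $0<|i-j|\le d$. Each of the other $n-h$ agents, the bristles, is joined to $1,\dots,d$. This graph arises from the complete graph on $1,\dots,d$ by adding vertices of degree $d$. It is therefore minimally and infinitesimally rigid whenever every $d+1$ of the points are affinely independent. Such configurations are dense, and the right side of \eqref{eq:test} is continuous in $p$ where $S\neq0$ and $PRv\ne0$. So it suffices to bound that expression at one collinear configuration.

For integers $i$ put
\[
g_i=h^{-1}\max\{0,\min\{i-d+1,\,h-i\}\},\qquad x_i=\sum_{j<i}g_j .
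\]
Fix a unit vector $e$. Place handle agent $i$ at $x_ie$ and every bristle at $-e$. Note that $x_1=\dots=x_d=0$. Take $t=1$, and $v_i=e$ for $i\le d$, $v_i=0$ otherwise.

On the bristle edges $Rv=S=1$, so they do not contribute to $R^T(Rv-S)$. On the handle, $Rv$ is supported on $O(1)$ edges of length $O(1/h)$, and it contributes $O(h^{-2})$. The handle part of $S$ contributes to agent $i$ the vector
\[
-\sum_{j=1}^d\big[(x_i-x_{i-j})^3-(x_{i+j}-x_i)^3\big]e+O(h^{-3}),
\]
where the error accounts for the indices outside $1,\dots,h$. Since $0\le g_i\le1$ and $|g_{i+1}-g_i|\le1/h$, each bracket is $O(1/h)$. Hence $|R^T(Rv-S)|=O(h^{-1/2})$, while $|v|=\sqrt d$.

For the denominator, use the bristle edges and the edges $(i,i+1)$ with $h/2\le i\le3h/4$. On the latter, $Rv=0$ and $S=g_i^2\ge1/16$. Therefore
\[
|PRv|^2=\min_u|Rv-uS|^2\ge cn\min_u\big((1-u)^2+u^2\big)=cn/2 .
\]
So the right side of \eqref{eq:test} is $O(n^{-3/2})$. The remaining claims follow from Theorem \ref{thm:size}.
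\end{proof}

These extremal shapes are nearly collinear. The radius $\delta$ in Theorem \ref{thm:main} depends on the shape, and no uniform lower bound for it is claimed.

\section{Conclusions and Future Works}

Near any infinitesimally rigid shape, the scale optimization problem of \cite{HYW} has an analytic and exponentially convergent solution, both at unit gain and under an energy budget. The optimal scale is strictly better than every constant scale for almost every initial state in that region, and a distributed law approaches its cost. For small errors, the free-gain ratios in the principal directions multiply to $\cos\varphi$. At unit gain this limits the saving to about $1\%$ for three agents, while the largest factor of improvement for $n$ agents has order $n^{3/2}$.

The optimal law far from the shape remains open. There the value function need not be smooth, and shrinking the formation may be advantageous, so bounds on the size and collision avoidance should enter the problem. We also do not know the largest improvement for graphs of bounded degree.

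\end{document}
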